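# Une preuve courte de la borne de généralisation des sphères maximales d'exclusion

Claude

*Autonomous unpublished manuscript*

*(A short proof of the generalization bound for maximum excluding ellipsoids)*

Janvier 2027

**Résumé**

Nous donnons une preuve courte et complète de la borne de généralisation établie par Metzler et al. pour l'algorithme ME². Elle comporte deux étapes : 1) des comparaisons élémentaires montrent que la perte du modèle appris est bornée et stable ; 2) un calcul de covariance sur un seul exemple contrôle la transformée de Laplace de l'écart de généralisation. Le théorème de Bousquet et Elisseeff, l'inégalité de McDiarmid et les martingales ne sont plus nécessaires. La borne obtenue est plus fine que l'originale et ne dépend pas de la dimension.

**Mots-clef** : Apprentissage de métrique, Stabilité uniforme, Bornes de généralisation.

## 1 Introduction

When one class is very rare, a natural way to describe it is to surround each of its examples with a large region that the other class avoids. The algorithm ME² of Metzler et al. [MBB+18] does so with ellipsoids, by learning a radius and a Mahalanobis matrix around each positive example. Its main guarantee, Theorem 2 of that paper, bounds the true risk of the learned ellipsoid by its empirical risk plus a term in $O(1/\sqrt n)$.

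The original proof uses four lemmas and a proposition to check the hypotheses of a theorem of Bousquet and Elisseeff [BE02]. Standard convexity arguments can shorten these checks, but they leave the probabilistic work untouched. That work lies in the cited theorem and in McDiarmid's inequality, on which it rests.

In this paper, we replace the probabilistic work by a computation in one variable. We weight each sample by the exponential of its generalization gap and let a single example vary. The effect of the weight on the mean loss of this example is governed by a covariance, which is small by stability. This bounds the logarithmic derivative of the Laplace transform of the gap, and the theorem follows. The only inequalities used without proof are those of Cauchy–Schwarz and Markov.

Section 2 reviews the earlier arguments and says what we borrow from them. Section 3 fixes the notation. The whole proof is in Section 4. Section 5 compares it with the existing ones, and Section 6 concludes.

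## 2 From Stability to Concentration

In [BE02], the authors bound the mean of the generalization gap of a stable algorithm by exchanging a training example with a fresh one. They then show that the gap has bounded differences and apply McDiarmid's inequality [McD89]. Combined with the strong convexity proof of stability [BE02, SSSS10], this is the simplest earlier route to the theorem that we know of. We reuse this proof of stability (Lemma 2 below) and the bounded differences observation.

In [FV18], Feldman and Vondrák bound the gap of a $\gamma$-stable algorithm with loss in $[0,1]$ by $8\sqrt{(2\gamma+1/n)\ln(8/\delta)}$. Following [NS15, BNS+16, SU17], they draw many independent samples, select one with exponential weights, and use the differential privacy of this selection. Their argument is the closest to ours, and the idea of exploiting the stability of exponential weights comes from this line of work. Our Proposition 1 is their bound with better constants and a direct proof. According to [FV19], Weinberger and Rakhlin also recovered this rate, by bounding the Laplace transform through a second moment estimate.

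Two other ideas are borrowed. Bounding the derivative of a Laplace transform by resampling one coordinate is Chatterjee's method [Cha07]. Differentiating an exponentially weighted mean is a usual proof of Hoeffding's lemma [BLM13], and Maurer [Mau12] applies it coordinatewise, together with the subadditivity of entropy.

Better rates are now known for weakly stable algorithms [FV19, BKZ20, NN26]. They have substantially longer proofs and are not needed here.

## 3 Problem Formulation

Let $B,\mu,\lambda>0$, let $\mathcal X=\{x\in\mathbb R^d:\|x\|_2\le B\}$ and let $c\in\mathcal X$ be a positive example. The negative examples $S=(x_1,\dots,x_n)$ are drawn i.i.d. from a distribution $P_-$ on $\mathcal X$. A model is a pair $\theta=(\mathbf M,R)\in\mathbb R^{d\times d}\times[0,B]$. Its loss, true risk and empirical risk are

$$\ell(\theta,x)=\big[R-(x-c)^T\mathbf M(x-c)\big]_+,\qquad L(\theta)=\int\ell(\theta,x)\,dP_-(x),\qquad \hat L_S(\theta)=\frac1n\sum_{i=1}^n\ell(\theta,x_i).$$

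The algorithm ME² (Problems 2 and 8 of [MBB+18]) minimizes

$$F_S(\theta)=\hat L_S(\theta)+\mu(B-R)^2+\lambda\|\mathbf M-\mathbf I\|_F^2. \tag{1}$$

This function is continuous, coercive and strictly convex, so it has a unique minimizer $\theta_S$. Nothing below changes if $\mathbf M$ is required to be symmetric or positive semi-definite.

We measure models with the Euclidean norm defined by $\|(\mathbf M,R)\|^2=\lambda\|\mathbf M\|_F^2+\mu R^2$, so that the regularizer equals $\|\theta-(\mathbf I,B)\|^2$. The loss is convex in $\theta$. Since $\|x-c\|_2\le2B$, the Cauchy–Schwarz inequality gives

$$|\ell(\theta,x)-\ell(\theta',x)|\le|R-R'|+4B^2\|\mathbf M-\mathbf M'\|_F\le\sqrt\beta\,\|\theta-\theta'\|,\qquad\text{where }\ \beta=\frac1\mu+\frac{16B^4}\lambda. \tag{2}$$

## 4 Generalization Guarantees

We first prove two deterministic facts about $\theta_S$, then turn them into a high probability bound.

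### 4.1 Uniform Stability

**Definition 1 ([BE02])** *An algorithm $S\mapsto\theta_S$ has uniform stability $\beta/n$ if $|\ell(\theta_S,x)-\ell(\theta_{S'},x)|\le\beta/n$ for all $x\in\mathcal X$ and all $S,S'\in\mathcal X^n$ that differ in one example.*

**Lemma 1** *The output of ME² satisfies $0\le\ell(\theta_S,x)\le B$ for all $S$ and $x$.*

**Proof 1** Write $\theta_S=(\mathbf M,R)$ and suppose that $a=1-v^T\mathbf Mv>0$ for some unit vector $v$. Adding $a\,vv^T$ to $\mathbf M$ increases no loss and lowers $\|\mathbf M-\mathbf I\|_F^2$ by $a^2$, which contradicts optimality. The quadratic form of $\mathbf M$ is therefore nonnegative, and $\ell(\theta_S,x)\le R\le B$. □

**Lemma 2** *ME² has uniform stability $\beta/n$, with $\beta$ as in (2).*

**Proof 2** For any model $\theta$ and any $t\in(0,1)$, optimality and the convexity of $\hat L_S$ give

$$F_S(\theta_S)\le F_S\big((1-t)\theta_S+t\theta\big)\le(1-t)F_S(\theta_S)+tF_S(\theta)-t(1-t)\|\theta-\theta_S\|^2.$$

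Rearranging, dividing by $t$ and letting $t\to0$ yields $\|\theta-\theta_S\|^2\le F_S(\theta)-F_S(\theta_S)$. Take $\theta=\theta_{S'}$ and add the same inequality with $S$ and $S'$ exchanged:

$$2\|\theta_{S'}-\theta_S\|^2\le(F_S-F_{S'})(\theta_{S'})-(F_S-F_{S'})(\theta_S). \tag{3}$$

If $S'$ is obtained by replacing $x_i$ with $x_i'$, then $F_S-F_{S'}=\frac1n\big(\ell(\cdot,x_i)-\ell(\cdot,x_i')\big)$ is $\frac{2\sqrt\beta}n$-Lipschitz by (2). Hence $\|\theta_{S'}-\theta_S\|\le\sqrt\beta/n$, and (2) concludes. □

Inequality (3) holds for arbitrary $S,S'$, and the minimizers stay bounded because $\|\theta_S-(\mathbf I,B)\|^2\le F_S(\mathbf I,B)\le B$. So $S\mapsto\theta_S$ is continuous, and in particular measurable.

### 4.2 Generalization Bound

The next statement is the only probabilistic step.

**Proposition 1** *Consider an algorithm with uniform stability $\beta/n$ such that $(S,x)\mapsto\ell(\theta_S,x)$ is measurable with values in $[0,K]$, where $K>0$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,*

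$$L(\theta_S)\le\hat L_S(\theta_S)+\frac\beta n+\sqrt{K(K+2\beta)}\,\sqrt{\frac{\ln1/\delta}{2n}}.$$

**Proof 3** Let $Z=L(\theta_S)-\hat L_S(\theta_S)$. Changing $x_i$ moves $L(\theta_S)$ by at most $\beta/n$, the $i$-th term of $\hat L_S(\theta_S)$ by at most $K/n$, and the sum of its other terms by at most $\beta/n$. So it moves $Z$ by at most $\rho=(K+2\beta)/n$.

Freeze all the examples except $x_i$. Then $Z$ and $h(x_i)=\ell(\theta_S,x_i)$ are functions of $x_i$ alone. For such functions, define the weighted mean

$$\langle f\rangle_t=\frac{\int f\,e^{tZ}\,dP_-(x_i)}{\int e^{tZ}\,dP_-(x_i)}.$$

The number $h(x)$ is the loss at $x$ of the model trained with $x$ in position $i$. Stability thus gives $\ell(\theta_S,x)\le h(x)+\beta/n$ for all $x$ and $x_i$. Integrating over $x$, we get

$$L(\theta_S)\le\langle h\rangle_0+\frac\beta n\qquad\text{for every value of }x_i. \tag{4}$$

All the functions are bounded, so we may differentiate under the integrals:

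$$\Big|\frac d{dt}\langle h\rangle_t\Big|=\big|\langle hZ\rangle_t-\langle h\rangle_t\langle Z\rangle_t\big|\le\frac K2\cdot\frac\rho2. \tag{5}$$

Indeed, a covariance is bounded by the product of the standard deviations, and a variable confined to an interval has standard deviation at most half its length. By (4) and (5), for every $s\ge0$,

$$\big\langle L(\theta_S)-\ell(\theta_S,x_i)\big\rangle_s\le\frac\beta n+\langle h\rangle_0-\langle h\rangle_s\le\frac\beta n+\frac{sK\rho}4.$$

Multiply by $\int e^{sZ}dP_-(x_i)$, integrate over the frozen examples and average over $i$. Since $Z=\frac1n\sum_i\big(L(\theta_S)-\ell(\theta_S,x_i)\big)$, we obtain

$$\mathbb E\big[Ze^{sZ}\big]\le\Big(\frac\beta n+\frac{sK\rho}4\Big)\,\mathbb E\big[e^{sZ}\big]. \tag{6}$$

This bounds the derivative of $s\mapsto\ln\mathbb E[e^{sZ}]$, which vanishes at $0$. Hence $\ln\mathbb E[e^{sZ}]\le s\beta/n+s^2K\rho/8$. For $\varepsilon>0$, Markov's inequality with $s=4\varepsilon/(K\rho)$ gives

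$$\mathbb P\Big(Z>\frac\beta n+\varepsilon\Big)\le e^{-s\varepsilon+s^2K\rho/8}=e^{-2\varepsilon^2/(K\rho)}.$$

Choose $\varepsilon=\sqrt{K\rho\ln(1/\delta)/2}$. □

We can now state the result. Inequality (8) is Theorem 2 of [MBB+18].

**Theorem 1** *Let $n\ge1$, $\delta\in(0,1)$ and $\beta=1/\mu+16B^4/\lambda$. With probability at least $1-\delta$, the minimizer $(\mathbf M,R)$ of (1) satisfies*

$$L(\mathbf M,R)\le\hat L_S(\mathbf M,R)+\frac\beta n+\sqrt{B(B+2\beta)}\,\sqrt{\frac{\ln1/\delta}{2n}}, \tag{7}$$

*and consequently, for every $\kappa\in(0,2]$,*

$$L(\mathbf M,R)\le\hat L_S(\mathbf M,R)+\frac{4(\max(1,4B^2))^2}{n\kappa\min(\mu,\lambda)}+\left(\frac{8(\max(1,4B^2))^2}{\kappa\min(\mu,\lambda)}+B+4B^2\sqrt{\frac{\mu B^2}\lambda+d}\right)\sqrt{\frac{\ln1/\delta}{2n}}. \tag{8}$$

**Proof 4** By Lemmas 1 and 2, Proposition 1 applies with $K=B$ and gives (7). Then (8) follows from

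$$\sqrt{B(B+2\beta)}\le B+\beta\qquad\text{and}\qquad\beta\le\frac{2(\max(1,4B^2))^2}{\min(\mu,\lambda)}.\qquad\square$$

**Remark 1** Our loss is the one used in Problem 2 and in the proofs of [MBB+18]. Just after their Problem 8, it is printed with $R^2$ in place of $R$ and with the factor $1/n$ inside. Inequality (8) holds under that reading too. With $R^2$, the same proofs give $K=B^2$ and $\beta=4B^2/\mu+16B^4/\lambda$. This $\beta$ obeys the bound of Proof 4, and $B^2\le4B^2\sqrt{\mu B^2/\lambda+d}$. An extra factor $1/n$ in both risks only divides the gap by $n$.

## 5 Comparison with Earlier Proofs

Table 1 lists what each proof needs in order to pass from stability to a tail bound. All three start from the bounded differences of the gap.

| Proof | Further ingredients | Gives (8) for all $\delta$ with $\kappa=1/2$ |
|---|---|---|
| [BE02], used in [MBB+18] | Separate bound on the mean; McDiarmid's inequality (martingale decomposition, Hoeffding's lemma, iterated conditioning, Markov's inequality) | Yes |
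| [FV18] | About $1/\delta$ independent samples; privacy and accuracy of the exponential mechanism; an exchange lemma; passage from maxima to tails | Not as stated |
| This paper | The one-variable estimates (4) and (5); Markov's inequality | Yes |

Table 1 – Ingredients of the probabilistic step.

Proof 3 does not reprove McDiarmid's inequality. That inequality treats an arbitrary function with bounded differences, and needs a martingale to split it into $n$ pieces. The generalization gap is already an average of $n$ pieces, one per example, and (6) uses them as they are. The computation that the classical route spends on Hoeffding's lemma alone then gives the entire bound. The mean needs no separate treatment, since it is the case $s=0$ of (6). The classical factor $K+2\beta$ also improves to $\sqrt{K(K+2\beta)}$.

The deterministic part is shorter than in [MBB+18] for more routine reasons. Working in the norm of the regularizer avoids the norm equivalence $\kappa(a+b)^2\le a^2+b^2$, which restricts the original proof to $\kappa\le1/2$. The positivity of $\mathbf M$, which Metzler et al. obtain from the dual problem but do not use in their bound, makes any estimate of $\|\mathbf M\|_F$ unnecessary. This is why $d$ does not appear in (7). These two gains would also be available to a proof based on [BE02].

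## 6 Conclusion

The generalization bound of ME² follows from two comparisons at the minimizer and one covariance estimate, with no appeal to a concentration theorem. The proof covers every sample size and confidence level, and gives a smaller bound that is independent of the dimension. Since Proposition 1 uses nothing about ellipsoids, it can replace the theorem of Bousquet and Elisseeff for any algorithm that has a bounded loss and satisfies Definition 1.

## Références

[BE02] O. Bousquet and A. Elisseeff. Stability and generalization. *Journal of Machine Learning Research*, 2:499–526, 2002.

[BKZ20] O. Bousquet, Y. Klochkov, and N. Zhivotovskiy. Sharper bounds for uniformly stable algorithms. In *COLT*, 2020.

[BLM13] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford University Press, 2013.

[BNS+16] R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer, and J. Ullman. Algorithmic stability for adaptive data analysis. In *STOC*, pages 1046–1059, 2016.

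[Cha07] S. Chatterjee. Stein's method for concentration inequalities. *Probability Theory and Related Fields*, 138:305–321, 2007.

[FV18] V. Feldman and J. Vondrák. Generalization bounds for uniformly stable algorithms. In *NeurIPS*, 2018. arXiv:1812.09859.

[FV19] V. Feldman and J. Vondrák. High probability generalization bounds for uniformly stable algorithms with nearly optimal rate. In *COLT*, 2019.

[Mau12] A. Maurer. Thermodynamics and concentration. *Bernoulli*, 18(2):434–454, 2012.

[MBB+18] G. Metzler, X. Badiche, B. Belkasmi, S. Canu, E. Fromont, A. Habrard, and M. Sebban. Apprentissage de sphères maximales d'exclusion avec garanties théoriques. *CAp 2017*, version of 19 April 2018.

[McD89] C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, pages 148–188. Cambridge University Press, 1989.

[NN26] T. Nguyen-Cung and B. T. Nguyen. Logarithmic-free moment and generalization bounds for uniformly stable algorithms. arXiv:2608.09870, 2026.

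[NS15] K. Nissim and U. Stemmer. On the generalization properties of differential privacy. arXiv:1504.05800, 2015.

[SSSS10] S. Shalev-Shwartz, O. Shamir, N. Srebro, and K. Sridharan. Learnability, stability and uniform convergence. *Journal of Machine Learning Research*, 11:2635–2670, 2010.

[SU17] T. Steinke and J. Ullman. Subgaussian tail bounds via stability arguments. arXiv:1701.03493, 2017.
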